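# Monotonicity of the singular values of clustered Vandermonde matrices in the gaps between nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how each singular value of a Vandermonde matrix with $N+1$ rows and nodes on the unit circle moves when one gap between consecutive nodes is widened. For every $m\ge2$, the $m$-th nonzero singular value increases as long as the diameter of the node set is below an explicit threshold. No larger threshold works for all numbers of nodes. For fixed $m$ and $N\to\infty$, the threshold is asymptotic to $2/(N+1)$ times the position of the first maximum of the spherical Bessel function $j_{m-1}$. In particular, for a cluster narrower than one Rayleigh length, the first singular value decreases, the third and all later nonzero ones increase, and (for $N\ge2$) the second can move either way. We also find the exact threshold for the smallest singular value of a tall or square matrix, and treat the generalized prolate matrix.

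## 1. Introduction

Given real nodes $\mathcal X=\{x_1<\dots<x_\ell\}$ with $\ell\ge2$ and $x_\ell-x_1<2\pi$, and an integer $N\ge1$, let
$$\mathbf V_N(\mathcal X)=\big[e^{\imath kx_j}\big]_{0\le k\le N}^{1\le j\le \ell}.$$
We allow $\ell>N+1$, and denote the $\min(\ell,N+1)$ nonzero singular values by $\sigma_1\ge\sigma_2\ge\cdots$. In super-resolution, they determine how many components of a cluster of point sources can be seen above a given noise level.

For clusters of diameter at most $2\pi/N$ and minimal separation $\Delta$, with $N$ large in terms of $\ell$, Batenkov and Goldman [5, Theorem 7.1] bounded the entire spectrum:
$$\sigma_m\ge c\sqrt N\Big(\frac{N\Delta}{32\pi e}\Big)^{m-1},\qquad m=1,\dots,\ell. \tag{1.1}$$
For $m\ge2$ the right-hand side grows with $\Delta$. This suggests a question about the singular values themselves:

*Does $\sigma_m$ grow whenever one gap of the cluster is widened? If so, how wide may the cluster be?*

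The sum $\sum\sigma_m^2=\ell(N+1)$ is constant, so the singular values cannot all grow. One might expect that below the Rayleigh length only $\sigma_1$ decreases. This fails for exactly one index, $m=2$.

We determine the exact diameter $R_m$ up to which $\sigma_m$ is monotone in every gap, whatever the number of nodes (Theorem 2.1). As $N\to\infty$,
$$(N+1)R_m\longrightarrow 4.16\ldots,\quad 6.68\ldots,\quad 9.02\ldots,\quad 11.29\ldots\qquad(m=2,3,4,5),$$
while the Rayleigh length corresponds to $2\pi=6.28\ldots$. Below these diameters, the optimal replacement for the right-hand side of (1.1) is the $m$-th singular value of the equispaced cluster.

The proof writes the derivative of $\sigma_m^2$ in terms of the zeros of a trigonometric eigenfunction. Averaging over the zeros on the two sides of the gap reduces its sign to two estimates. Both follow from the Chebyshev property of certain spaces of exponential sums. Section 6 extends the result from node sets to measures.

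## 2. Main results

**Definition 2.1 (Gaps).** The gaps of $\mathcal X$ are the numbers $x_{i+1}-x_i$, $1\le i<\ell$, and $\operatorname{diam}\mathcal X$ is their sum. The singular values depend only on the gaps. When one gap varies, the others are held fixed.

**Definition 2.2 (Critical diameters).** For $0\le n\le N$, let $\Pi_n(t)$ be a positive multiple of $\sin^n t\;C^{(n+1)}_{N-n}(\cos t)$, where $C^{(\lambda)}_r$ is the Gegenbauer polynomial. Let $\eta_n$ be the first positive zero of $\Pi_n$. For $n\ge1$, let $\xi_n$ be the first positive zero of $\Pi_n'$. Put
$$R_1=2\eta_0=\frac{2\pi}{N+1},\qquad R_m=2\xi_{m-1}\quad(2\le m\le N+1).$$

We write $\chi_n$ for the first positive critical point of the spherical Bessel function $j_n$. From [2], $\chi_1=2.081\ldots$, $\chi_2=3.342\ldots$, $\chi_3=4.514\ldots$, and $\chi_n/n\to1$. Lemma 5.1 shows that, for $2\le m\le N$,
$$\tan\frac{R_m}2\ge\frac{\chi_{m-1}}{\sqrt{(N+1)^2-m^2}},\qquad \lim_{N\to\infty}(N+1)R_m=2\chi_{m-1}.$$

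**Theorem 2.1.** *Let $1\le m\le N+1$.*

1. *If $\ell\ge m$ and $\operatorname{diam}\mathcal X<R_m$, then $\sigma_m$ is simple. Its derivative with respect to each gap is negative if $m=1$, and positive if $m\ge2$.*
2. *For every $R>R_m$ there is a node set of diameter less than $R$, possibly with more than $N+1$ nodes, at which one of these derivatives has the opposite sign.*

**Corollary 2.1.** *On the class of node sets with $(N+1)\operatorname{diam}\mathcal X<2\pi$, widening a gap decreases $\sigma_1$ and increases $\sigma_m$ for all $3\le m\le\min(\ell,N+1)$. If $N\ge2$, then $\sigma_2$ is not monotone on this class.*

**Corollary 2.2.** *Let $2\le m\le\min(\ell,N+1)$. If all gaps are at least $\Delta$ and $\operatorname{diam}\mathcal X\le R_m$, then*
$$\sigma_m(\mathbf V_N(\mathcal X))\ge\sigma_m\big(\mathbf V_N(\{\Delta,2\Delta,\dots,\ell\Delta\})\big),$$
*with equality only if all gaps equal $\Delta$.*

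For the last singular value the range is longer.

**Theorem 2.2.** *Let $2\le\ell\le N+1$. If $\operatorname{diam}\mathcal X<2\eta_{\ell-2}$, then $\sigma_{\min}=\sigma_\ell$ has positive derivative with respect to each gap. For every such $\ell$ and $N$, the number $2\eta_{\ell-2}$ cannot be increased.*

**Definition 2.3 (Generalized prolate matrix).** For a finite set $\mathcal X\subset\mathbb R$, put $\mathbf G(\mathcal X)=\big[\frac{\sin(x_i-x_j)}{x_i-x_j}\big]_{i,j}$, with ones on the diagonal. Its eigenvalues are listed in decreasing order.

**Theorem 2.3.** *For $2\le m\le\ell$, the eigenvalue $\lambda_m(\mathbf G(\mathcal X))$ is nondecreasing in each gap as long as $\operatorname{diam}\mathcal X\le\chi_{m-1}$. The eigenvalue $\lambda_1(\mathbf G(\mathcal X))$ is nonincreasing in each gap as long as $\operatorname{diam}\mathcal X\le\pi$. None of these constants can be replaced by a larger one valid for all $\ell$.*

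**Remark 2.1.** The monotonicity statements remain true when the nodes carry arbitrary fixed positive weights, that is, when the columns of $\mathbf V_N$ are rescaled. We prove them in this form.

## 3. Prior art

Most work on clustered Vandermonde matrices estimates the size of the singular values. The equispaced case goes back to Slepian [17]. Lower bounds for $\sigma_{\min}$ are given in [5, 12, 13, 14] and recently in [7]. The orders of all singular values were found in [4], and (1.1) controls the constants. Bounds of this kind do not decide which of two nearby configurations has the larger $\sigma_m$.

The closest comparison results that we know are the following.

- Demanet and Nguyen [9, Lemma 1] showed that consecutive grid points minimize $\sigma_{\min}$, for a fixed number of nodes and sufficiently small bandwidth.
- For square matrices with separated nodes, Shah and Urschel [15, Lemmas 2.5 and 2.6] showed that equispaced nodes are extremal for the Lagrange polynomials and for the determinant. They deduced the worst exponential rate of $\sigma_{\min}$.
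- When a fixed configuration shrinks to a point, the leading coefficients of the eigenvalues are ratios of polynomial Gram determinants [3]. Monotonicity can be read off in that limit, but this gives no range of validity.
- Among sets of given measure, intervals maximize the *first* concentration eigenvalue. Donoho and Stark [10] proved this for small measure, and Abreu and Speckbacher [1] in general.

We know of no earlier monotonicity theorem for the intermediate singular values on an explicit range.

Several of our tools are classical. Lemma 5.4 is the oscillation argument of Gantmacher and Krein [11]. Lemma 5.2 is in the spirit of Markov's theorem on the motion of zeros [18, §6.12]. The spaces in Proposition 5.1 are periodic analogues of the spaces spanned by $t^j\cos t$ and $t^j\sin t$, $j\le k$. Carnicer, Mainar and Peña [6] studied the critical length of those spaces and bounded it above by a Bessel zero. We need a lower bound in the periodic setting, and prove it here.

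## 4. Discussion

The threshold has a simple interpretation. For a tight and heavily populated cluster, the $m$-th eigenfunction is close to $\Pi_{m-1}$. One further node at distance $x$ adds to $\sigma_m^2$ an amount nearly proportional to $\Pi_{m-1}(x/2)^2$, and this stops growing at $x=R_m$. Theorem 2.1 says that no other configuration, and no other gap, fails earlier.

For a fixed number of nodes $\ell>m\ge2$, the exact threshold may exceed $R_m$, and we have not determined it. Our results also do not cover several clusters whose total diameter exceeds the thresholds.

## 5. Proofs

### 5.1 Preliminaries on exponential sums

We use half angles $t_i=x_i/2$, and put $M=N+1$ and $c_j=\sqrt{M^2-j^2}$.

Let $T_r$ be the space of real exponential sums with frequencies $-r,-r+2,\dots,r$, and let $T_{-1}=\{0\}$. Write $s_z(t)=\sin(t-z)$ and $\omega_Z=\prod_{z\in Z}s_z$ for a multiset $Z$. Multisets are added with multiplicity, and $z^r$ denotes $r$ copies of $z$. All intervals below are shorter than $\pi$. An element of $T_r$ vanishing on $Z$ is then $\omega_Zg$ with $g\in T_{r-|Z|}$. Set
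$$\langle f,g\rangle=\frac M\pi\int_0^\pi fg\,dt,$$
so that $\langle f,f'\rangle=0$ for $f\in T_N$.

We take $\Pi_0=\sin Mt/(M\sin t)$ and $\Pi_{N+1}=0$. With a suitable normalization of the other $\Pi_j$, the differentiation formula and differential equation of the Gegenbauer polynomials give
$$\Pi_j'=j\cot t\;\Pi_j-c_{j+1}\Pi_{j+1}=c_j\Pi_{j-1}-(j+1)\cot t\;\Pi_j, \tag{5.1}$$
where the second expression requires $j\ge1$. By Gegenbauer's addition theorem, the reproducing kernel of $T_N$ is
$$K(t,u)=\Pi_0(t-u)=\sum_{j=0}^N(2j+1)\Pi_j(t)\Pi_j(u).$$
Thus the functions $\sqrt{2j+1}\,\Pi_j$ form an orthonormal basis. Put $L_j=\Pi_j'/\Pi_j$ and $r_j=\Pi_j/\Pi_{j-1}$. By (5.1),
$$r_j=\frac{c_j}{(2j+1)\cot t-c_{j+1}r_{j+1}}. \tag{5.2}$$

**Lemma 5.1.**

1. *We have $\eta_0<\dots<\eta_{N-1}=\pi/2<\eta_N=\pi$. For $1\le j\le N$, the function $r_j$ is positive and increasing on $(0,\eta_{j-1})$.*
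2. *On $(0,\eta_n)$, the function $L_n$ is decreasing and $L_n<L_j$ for $n<j\le N$. Hence $\xi_1<\dots<\xi_N=\pi/2$.*
3. *For $1\le n<N$ we have $\xi_n<\eta_{n-1}$ and $c_{n+1}\tan\xi_n\ge\chi_n$. Also, $M\xi_n\to\chi_n$ as $N\to\infty$.*

*Proof.* The identity $(\sin^{j+1}t\,\Pi_j)'=c_j\sin^{j+1}t\,\Pi_{j-1}$ orders the $\eta_j$. Downward induction in (5.2) gives $r_j'>0$. Part 2 follows from $L_n=n\cot t-c_{n+1}r_{n+1}$ and $L_{j+1}-L_j=r_{j+1}'/r_{j+1}$.

For $n<N$ we have $L_n(\eta_{n-1})=-(n+1)\cot\eta_{n-1}<0$, so $\xi_n<\eta_{n-1}$. Suppose that $\tau=c_{n+1}\tan\xi_n<\chi_n$. The ratios $\rho_k=j_k(\tau)/j_{k-1}(\tau)$, $k>n$, are positive and satisfy $\rho_k=\tau/(2k+1-\tau\rho_{k+1})$. Downward induction in (5.2) gives $r_k(\xi_n)\le\rho_k$. Hence $n=\tau r_{n+1}(\xi_n)\le\tau\rho_{n+1}$, contradicting $j_n'(\tau)>0$.

Finally, (5.1) shows inductively that $\Pi_n(t/M)\to j_n(t)$ locally uniformly in $\mathbb C$, which gives the limit. ∎

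For $0\le k\le N$ let
$$E_k=\{F\in T_{M+k}:F\perp T_{N-1-k}\}.$$
Its frequencies are $\pm(M-k),\pm(M-k+2),\dots,\pm(M+k)$. So $E_k$ is the solution space of a constant coefficient equation of order $2k+2$, and $s_zE_k\subset E_{k+1}$ for $k<N$. We call $E_k$ *Chebyshev* on an interval $I$ if no nonzero element has $2k+2$ zeros in $I$, counted with multiplicity.

Suppose that $E_n$ is Chebyshev on $I$, and let $U$ be a multiset of $2n+1$ points of $I$. Up to a scalar, there is exactly one nonzero $g_U\in T_{N-n}$ with $\omega_Ug_U\in E_n$, and it has no zero in $I$. The function
$$\psi_U=-g_U'/g_U$$
is jointly continuous in $U$ and $t\in I$.

For $|Z|=n$, let $\kappa_Z$ be the reproducing kernel of $T_{N-n}$ for the inner product $\langle\omega_Zg,\omega_Zh\rangle$. The reproducing property gives $\omega_Z^2s_p\kappa_Z(\cdot,p)\in E_n$. We may therefore take
$$g_{2Z+p}=\kappa_Z(\cdot,p),\qquad\text{and}\qquad \kappa_{0^n}(t,p)=\frac{\sum_{j\ge n}(2j+1)\Pi_j(t)\Pi_j(p)}{\sin^nt\,\sin^np}. \tag{5.3}$$
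In particular $\sin^{n+1}t\,\Pi_n\in E_n$, and $\psi_{0^{2n+1}}=c_{n+1}r_{n+1}$.

**Lemma 5.2.** *Let $1\le n\le N$, and suppose that $E_j$ is Chebyshev on $I$ for all $j\ge n-1$. Then, for $t\in I$, the value $\psi_U(t)$ is nonincreasing in each of the $2n+1$ points of $U\subset I$.*

*Proof.* If $n=N$, then $\psi_U=0$. Let $n<N$, take a multiset $W$ of $2n$ points of $I$ and points $u<v$ of $I$, and put $g=g_{W+u}$, $h=g_{W+v}$.

Suppose that $\psi_{W+u}(t)=\psi_{W+v}(t)$. Then some $g-ch$ has a double zero at $t$. The function $\omega_Ws_us_v(g-ch)\in E_{n+1}$ has $2n+4$ zeros, so $g=ch$. It follows that $\omega_Wg$ is orthogonal to $s_uT_{N-1-n}+s_vT_{N-1-n}=T_{N-n}$. Thus $\omega_Wg$ is a nonzero element of $E_{n-1}$ with $2n$ zeros, which is impossible.

By connectedness, $\psi_{W+u}(t)-\psi_{W+v}(t)$ has the same sign for all $W$, $t$ and $u<v$. For $W=2Z$, its integral over $[u,v]$ is
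$$\log\frac{\kappa_Z(u,u)\kappa_Z(v,v)}{\kappa_Z(u,v)^2}\ge0.$$
So the sign is positive. ∎

We use the following standard fact ([16]; [8, Chapter 3]). For a linear differential equation of order $r$, let $D$ be the infimum of those $D'$ for which a nonzero solution has $r$ zeros in $[0,D']$. Then $D>0$. If $D<\infty$, some nonzero solution vanishes to order at least $i$ at $0$ and at least $r-i$ at $D$, for some $0<i<r$.

**Proposition 5.1.** *The space $E_k$ is Chebyshev on every interval of length less than $\eta_k$.*

*Proof.* This is clear for $E_N=T_{2N+1}$. Let $k<N$ and assume the claim for all larger indices. Suppose that the number $D$ associated with $E_k$ satisfies $D<\eta_k$. In particular $D<\pi/2$.

We first note:

$(*)$ An element of $E_k$ of the form $\omega_Y^2g$ with $|Y|=k+1$ is zero.

Indeed, it is orthogonal to $g\in T_{N-1-k}$.

By $(*)$, the solution supplied by the standard fact has the form
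$$F=s_0^\alpha s_D^\beta\, g,\qquad \alpha=2a+1,\quad\beta=2b+1,\quad a+b=k.$$
By reflection we may assume $a\ge b$. If $b=0$, then $F$ is a multiple of $\sin^{k+1}t\,\Pi_k$, which does not vanish at $D$. So $b\ge1$.

Since $s_0F\in E_{k+1}$, we have $g=g_U$ with $U=0^{\alpha+1}+D^\beta$. In particular $g$ has no zero on $[0,D]$. Put $\psi=\psi_U$. Apply Lemma 5.2 with $n=k+1$ on $[0,D']$ and let $D'\uparrow D$. Together with (5.3), this gives
$$\psi(D)\le\psi_{0^{2k+2}+D}(D)=(k+1)\cot D-\frac{\sum_{j>k}(2j+1)\Pi_j'\Pi_j}{\sum_{j>k}(2j+1)\Pi_j^2}(D)<(k+1)\cot D. \tag{5.4}$$
For the last step, note that $(2j+1)\Pi_j'=jc_j\Pi_{j-1}-(j+1)c_{j+1}\Pi_{j+1}$. The numerator therefore telescopes to $(k+1)c_{k+1}\Pi_k(D)\Pi_{k+1}(D)>0$.

For $q\in T_2$ define
$$\mathcal P_qF=q\big(F''+(M^2-k^2)F\big)-kq'F'.$$
This operator preserves $E_k$, because for $q=e^{\pm2\imath t}$ it maps $e^{\imath jt}$ to $(M^2-(j\mp k)^2)e^{\imath(j\pm2)t}$.

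Near the two endpoints, $F$ is proportional to $t^\alpha(1+\varphi_0t+\cdots)$ and to $(D-t)^\beta(1+\varphi_1(D-t)+\cdots)$, where
$$\varphi_0=-\beta\cot D-\psi(0),\qquad\varphi_1=-\alpha\cot D+\psi(D).$$
Let $G=\mathcal P_{s_0s_D}F+(a-b)\sin D\;F'\in E_k$. Substituting the expansions, we find that $G/F$ has the finite limits
$$-2b\alpha\cos D-2(a+1)\varphi_0\sin D\ \text{ at }0,\qquad -2a\beta\cos D-2(b+1)\varphi_1\sin D\ \text{ at }D.$$
If $\lambda$ is the first limit, then $G-\lambda F=0$ by $(*)$. So the two limits agree, which simplifies to $(a+1)\psi(0)+(b+1)\psi(D)=0$. By (5.4) and $a\ge b$,
$$\varphi_0<\Big(\frac{(b+1)(a+b+1)}{a+1}-(2b+1)\Big)\cot D\le0.$$

Now let $G_1=\mathcal P_{s_0^2}F$. Near $0$,
$$G_1/F=-2b\alpha+2(a-b+1)\varphi_0\,t+O(t^2),$$
while $G_1/F\to+\infty$ at $D$ because $\beta\ge3$. For $c$ slightly below $-2b\alpha$, the function $G_1-cF$ therefore changes sign twice in $(0,D)$. It also vanishes to order $2a+1$ at $0$ and to order $2b-1$ at $D$.

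By $(*)$, Hermite interpolation in $E_k$ with $2a+2$ conditions at $0$ and $2b$ conditions at $D'$ is uniquely solvable, and the solution is continuous in $D'$. Move the Hermite data of $G_1-cF$ from $D$ to a slightly smaller $D'$. Both sign changes persist, so we obtain $2k+2$ zeros in $[0,D']$. This contradicts the definition of $D$. ∎

**Lemma 5.3.** *Let $z,z'$ and a multiset $Y$ with $|Y|=k\le N-1$ lie in an interval of length at most $\eta_k$. Then $\langle s_zh,s_{z'}h\rangle\ge0$ for every $h\in T_{N-1}$ vanishing on $Y$.*

*Proof.* By continuity we may assume that the length is less than $\eta_k$. The form $g\mapsto\langle\omega_Y^2s_zs_{z'}g,g\rangle$ on $T_{N-1-k}$ is positive definite when $z'=z$. It never degenerates as $z'$ moves in the interval, since a null vector $g$ would give an element $\omega_Y^2s_zs_{z'}g$ of $E_k$ with $2k+2$ zeros. ∎

### 5.2 The eigenfunctions

Fix weights $w_i>0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator
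$$\mathcal Af=\sum_iw_if(t_i)K(\cdot,t_i)$$
on $T_N$. The nonzero ones are those of the matrix $[\sqrt{w_iw_j}K(t_i,t_j)]$. For unit weights this matrix is unitarily similar to $M^{-1}\mathbf V_N^*\mathbf V_N$, so $\sigma_m^2=M\lambda_m$.

If $\lambda>0$ is a simple eigenvalue with unit eigenfunction $f$, then
$$\lambda\langle f,h\rangle=\sum_iw_if(t_i)h(t_i)\quad(h\in T_N),\qquad\frac{\partial\lambda}{\partial t_i}=2w_if(t_i)f'(t_i). \tag{5.5}$$

**Lemma 5.4.** *Let $1\le n\le\min(\ell-1,N)$, and let the nodes lie in an interval $I$ shorter than $\eta_{n-1}$. Then $\lambda_{n+1}$ is positive and simple, and the values $f(t_i)$ of its eigenfunction have $n$ sign changes. Up to sign, $f=\omega_Zg$, where $Z$ consists of $n$ distinct points of $(t_1,t_\ell)$ and $g>0$ on $I$. At each point of $I$, the function $\psi=-g'/g$ is a convex combination of the $\psi_{2Z+t_i}$.*

*Proof.* Let $r\in\{n,n+1\}$, and let $X,Y$ be increasing $r$-tuples in $I$. If $h$ is a combination of the $K(\cdot,x)$, $x\in X$, then $\omega_Xh\in E_{r-1}$. If $h$ also vanishes on $Y$, then $h=0$ by Proposition 5.1. Hence $\det K(Y,X)\neq0$. Deforming $Y$ to $X$ shows that this determinant is positive.

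Let $f_1,f_2,\dots$ be the eigenfunctions. Perron's theorem for the $r$-th compound matrix shows that $\lambda_r>\lambda_{r+1}\ge0$, and that the maximal minors of $[f_j(t_i)]_{j\le r}$ all have one strict sign. By the eigenvalue equation and the Cauchy–Binet formula, $\det[f_j(y_i)]_{i,j\le r}\ne0$ for every $Y$. Taking $r=n+1$, we see that $f=f_{n+1}$ has at most $n$ distinct zeros in $I$.

The nonzero vector $v=(w_if(t_i))$ is annihilated by the matrix $[f_j(t_i)]_{j\le n}$, so its support has more than $n$ elements. If $v$ had fewer than $n$ sign changes, we could split its support into $n$ consecutive blocks of constant sign. The $n$ block sums of the columns, weighted by $|v_i|$, would be dependent. But their determinant is a positive combination of the maximal minors, a contradiction.

Thus $f$ changes sign at $n$ points $Z\subset(t_1,t_\ell)$ and has no other zero in $I$. We may assume that $g=f/\omega_Z\ge0$ on $I$. Taking $h\in\omega_ZT_{N-n}$ in (5.5) gives
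$$g=\lambda_{n+1}^{-1}\sum_iw_i\,\omega_Z(t_i)^2g(t_i)\,\kappa_Z(\cdot,t_i).$$
Each $\kappa_Z(\cdot,t_i)=g_{2Z+t_i}$ is positive on $I$, and the remaining claims follow. ∎

### 5.3 Proof of Theorem 2.1

For $m=1$, the matrix $[K(t_i,t_j)]$ has positive entries, and $\Pi_0'=-c_1\Pi_1<0$ on $(0,\eta_0)$. Perron's theorem gives part 1. For two nodes at distance $d$ we have $\lambda_1=1+|\Pi_0(d)|$, which gives part 2.

Let $m=n+1\ge2$. Place the nodes in $I=[0,D]$, where $D=\xi_n$ if $n<N$, and $D<\pi/2$ if $n=N$. By Lemma 5.1, $D<\eta_{n-1}$. Take $f$, $Z$, $\psi$ from Lemma 5.4, with $\|f\|=1$ and $\lambda=\lambda_{n+1}$.

**Step 1: a formula for the derivative.** Let $\nu$ be the probability measure with mass $w_if(t_i)^2/\lambda$ at $t_i$. Choose a point $c\notin Z$ inside the gap under consideration. By (5.5), the derivative of $\lambda$ with respect to this gap is $2\lambda S$, where
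$$S=\int_{t>c}\Big(\sum_{z\in Z}\cot(t-z)-\psi(t)\Big)d\nu.$$
For $z\in Z$ the function $f\cot(\cdot-z)$ lies in $T_N$. By (5.5) and $\langle f,f'\rangle=0$,
$$H(z):=\langle f,f\cot(\cdot-z)\rangle=\int\cot(t-z)\,d\nu,\qquad\sum_{z\in Z}H(z)=\int\psi\,d\nu.$$
Suppose that $a$ points of $Z$ lie to the left of $c$ and $b=n-a$ to the right. Then
$$n\sum_{z'>c}H(z')=b\int\psi\,d\nu+\Gamma,\qquad\text{where}\quad\Gamma=\sum_{z<c<z'}\big(H(z')-H(z)\big).$$
For each $z'>c$, replace $\int_{t>c}\cot(t-z')\,d\nu$ by $H(z')+\int_{t<c}\cot(z'-t)\,d\nu$. We obtain
$$S=\int_{t>c}\Big(\sum_{z<c}\cot(t-z)-\frac an\psi\Big)d\nu+\int_{t<c}\Big(\sum_{z'>c}\cot(z'-t)+\frac bn\psi\Big)d\nu+\frac\Gamma n.$$
Every cotangent here exceeds $\cot D$, and $\nu$ charges both $t_1$ and $t_\ell$. Hence, for $\Lambda\ge0$,
$$|\psi|\le n\cot D-\Lambda\ \text{ on }I\quad\Longrightarrow\quad nS>\min(a,b)\,\Lambda+\Gamma. \tag{5.6}$$

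**Step 2: the bound on $\psi$.** If $n=N$, then $\psi=0$. Otherwise, Lemmas 5.1, 5.2 and 5.4 give
$$\psi(t)\le\psi_{0^{2n+1}}(t)=c_{n+1}r_{n+1}(t)\le c_{n+1}r_{n+1}(\xi_n)=n\cot\xi_n.$$
Reflecting $I$ gives the same bound for $-\psi$. So (5.6) applies with $\Lambda=0$. This proves $S>0$ when $ab=0$, and in particular when $n=1$.

**Step 3: the sign of $\Gamma$.** Let $n\ge2$. For $z<z'$ in $Z$,
$$H(z')-H(z)=\sin(z'-z)\,\langle s_zh,s_{z'}h\rangle,\qquad h=\frac f{s_zs_{z'}}\in T_{N-2}. \tag{5.7}$$
The function $h$ vanishes at the other $n-2$ points of $Z$. Let $\widetilde\Pi_{n-2}$ be the function of Definition 2.2 with $N-1$ in place of $N$, and let $\zeta$ be its first positive zero. By Lemma 5.3 for $N-1$, we have $\Gamma\ge0$, and so $S>0$, whenever $\operatorname{diam}Z\le\zeta$.

We claim that $\xi_n\le\zeta$, except possibly when
$$n=2,\ N\ge13\qquad\text{or}\qquad n=3,\ N\ge69. \tag{5.8}$$
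If $n=N$, both numbers equal $\pi/2$. Let $n<N$, $0<t\le\xi_n$, and $Q=\cot^2t$. The identity $(1-y^2)C_r'+ryC_r=(r+2\lambda-1)C_{r-1}$ for $C_r=C_r^{(\lambda)}$ [18, §4.7] shows that $\widetilde\Pi_{n-2}$ is a positive multiple of
$$(N-n+2)\cos t\;\Pi_{n-2}+c_{n-1}\sin t\;\Pi_{n-1}.$$
By (5.1) and $\Pi_n'(t)\ge0$,
$$c_n\Pi_{n-1}\ge(n+1)\cot t\;\Pi_n,\qquad c_{n-1}\Pi_{n-2}=(2n-1)\cot t\;\Pi_{n-1}-c_n\Pi_n.$$
Since $c_{n-1}^2=(N-n+2)(N+n)$, it follows that $\widetilde\Pi_{n-2}(t)>0$ provided
$$(2n-1)(n+1)Q>c_n^2-(n+1)(N+n). \tag{5.9}$$
On the other hand, $n\cot t\ge c_{n+1}r_{n+1}$. Two steps of (5.2) give
$$n(2n+3)\,Q\ge c_{n+1}^2+\frac n{2n+5}\,c_{n+2}^2. \tag{5.10}$$

- For $n\ge4$ we have $(2n-1)(n+1)(3n+5)\ge n(2n+3)(2n+5)$. The left side of (5.9) is then at least $c_{n+2}^2=c_n^2-4(n+1)$, and (5.9) holds.
- For $n=3$, (5.10) reads $Q\ge(14M^2-251)/297$, and (5.9) reads $20Q>N^2-2N-20$. The first implies the second for $N\le68$.
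- For $n=2$, (5.10) reads $Q\ge(11M^2-113)/126$, and (5.9) reads $9Q>N^2-N-9$. The first implies the second for $N\le12$.

This proves the claim.

**Step 4: the remaining cases.** Assume (5.8), $ab\ne0$ and $\operatorname{diam}Z>\zeta$. Then $\min(a,b)=1$, and $\Gamma$ has $n-1$ terms. We show that $\Gamma\ge-0.11N$, and that (5.6) applies with $\Lambda\ge0.11N$.

Write $\xi=\xi_n$, and set $(A,B)=(3.385,\,3.141)$ if $n=2$ and $(A,B)=(4.606,\,4.493)$ if $n=3$. Then
$$\tan\xi\le\frac A{N+1/2},\qquad\zeta\ge\frac BN.$$
The first bound follows from (5.10). For $n=2$ we have $\zeta=\pi/N$. For $n=3$ we have $N\zeta>\pi$ and $\tan N\zeta=N\tan\zeta>N\zeta$, which forces $N\zeta>4.493$.

Since $B/2\ge6(A-B)$, the number $\varepsilon=\xi-\zeta>0$ is at most $(A-B)(N-6)/N^2$. Using $(N-6)M^2\le N^3$ and $M\ge14$, we get
$$\frac{\sin\varepsilon}{\sin^2(\pi/2M)}\le0.41\,(A-B)N. \tag{5.11}$$

*The bound on $\Gamma$.* Consider one term (5.7). If $n=3$, we may reflect $I$ so that the third zero lies in $[0,\xi/2]\subset[0,\zeta]$. By Lemma 5.3 for $N-1$, the term is nonnegative if $z'-z\le\pi/N$ or $z'\le\zeta$. Otherwise $z<\zeta<z'$, and we use
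$$\sin(\zeta-z)\,s_{z'}=\sin(z'-z)\,s_\zeta-\sin(z'-\zeta)\,s_z.$$
As $\langle s_zh,s_\zeta h\rangle\ge0$, this gives
$$H(z')-H(z)\ge-\frac{\sin(z'-z)}{\sin(\zeta-z)}\,\sin\varepsilon\;\|f/s_{z'}\|^2.$$
The quotient of sines is at most $\pi/(\pi-0.244)<1.09$. Lemma 5.3 with $k=0$ and the points $z'\pm\pi/2M$ gives $\|f/s_{z'}\|^2\le1/\sin^2(\pi/2M)$. By (5.11),
$$\Gamma\ge-0.45\,(n-1)(A-B)N\ge-0.11N.$$

*The improved bound on $\psi$.* Since $\max Z>\zeta$, Lemma 5.2 gives $\psi\le\psi_{0^{2n}+\zeta}$ on $I$. The latter function is nondecreasing in $t$, by translation invariance and Lemma 5.2 on a slightly larger interval. Hence, by (5.3),
$$\psi\le n\cot\xi-\Lambda,\qquad\Lambda=\frac{\sum_{j\ge n}p_jL_j(\xi)}{\sum_{j\ge n}p_j},\qquad p_j=(2j+1)\Pi_j(\xi)\Pi_j(\zeta)>0.$$
The same bound holds for $-\psi$, because $\min Z<\xi-\zeta$.

We have $L_n(\xi)=0$ and $L_j(\xi)\ge L_{n+1}(\xi)$ for $j>n$. Also $r_{n+1}(\xi)=n\cot\xi/c_{n+1}$ and $r_{n+1}(\zeta)\ge c_{n+1}\tan\zeta/(2n+3)$. With Lemma 5.1, these give
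$$\frac{p_{n+1}}{p_n}\ge\frac{nB}{(2n+1)A},\qquad L_{n+1}(\xi)=\Big(\frac{c_{n+1}^2\tan^2\xi}n-n-2\Big)\cot\xi\ge\Big(\frac{\chi_n^2}n-n-2\Big)\frac NA.$$
Therefore $\Lambda\ge\frac{0.371}{1.371}\cdot0.468N$ for $n=2$, and $\Lambda\ge\frac{0.418}{1.418}\cdot0.389N$ for $n=3$. Both exceed $0.11N$, so $S>0$ by (5.6). This completes part 1.

**Step 5: sharpness.** Take the nodes $0,\delta,\dots,n\delta$ with unit weights. The min-max principle, applied to the functions with an $n$-fold zero at $0$, gives $\lambda_{n+1}=O(\delta^{2n})$. So the divided differences of $f$ of order less than $n$ at these nodes tend to zero with $\delta$. Also, $f$ lies in the span of the $K(\cdot,i\delta)$, which tends to the span of $\Pi_0,\dots,\Pi_n$. Hence, up to sign, $f\to\sqrt{2n+1}\,\Pi_n$.

Fix $d$ slightly larger than $\xi_n$. Then $f(d)f'(d)<0$ for small $\delta$. Add a node at $d$ with weight $1/p$, where $p$ is a large integer. The eigenvalue remains simple, and by (5.5) its derivative with respect to the last gap is negative. Multiply all weights by $p$, and replace each node of weight $p$ by $p$ nearby nodes of weight one. The derivative stays negative. ∎

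*Proof of the corollaries.* Corollary 2.2 follows by shrinking the gaps to $\Delta$ one at a time. For Corollary 2.1 we need $\xi_1<\pi/M<\xi_2$ when $N\ge2$. The first inequality is in Lemma 5.1, and the second is clear for $N=2$. For $N\ge3$, the inequality $\cot^2y\ge y^{-2}-2/3$ gives $c_3\tan(\pi/M)<\pi<\chi_2\le c_3\tan\xi_2$. ∎

### 5.4 Proof of Theorem 2.2

Apply Lemma 5.4 with $n=\ell-1$. The points of $Z$ now strictly interlace the nodes $X=\{t_i\}$. Put $F=\omega_Xg$. Lagrange interpolation of $\omega_Z$ gives
$$f=\sum_ju_j,\qquad u_j=\gamma_j\frac F{s_{t_j}},\qquad\gamma_j=\frac{\omega_Z(t_j)}{\omega_X'(t_j)}>0.$$
By Lemma 5.3 with $k=\ell-2$, all products $\langle u_i,u_j\rangle$ are nonnegative. So the mass of $\nu$ at $t_j$ satisfies $\nu_j=\langle f,u_j\rangle\ge\|u_j\|^2$.

Split $f=f_-+f_+$ according to whether $t_j<c$ or $t_j>c$. Apply (5.5) to $h=f_+'$, and note that $\langle f,f_+'\rangle=\langle f_-,f_+'\rangle$. This gives
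$$S=\sum_{t_i<c<t_j}\Big(\langle u_i,u_j'\rangle+\frac{\rho\,\nu_j+\rho^{-1}\nu_i}{\sin d}\Big),$$
where in each term $d=t_j-t_i<\pi/2$ and $\rho=\gamma_i/\gamma_j$. Integrating by parts and using $\sin^2d=s_{t_i}^2+s_{t_j}^2-2\cos d\;s_{t_i}s_{t_j}$, we find
$$\langle u_i,u_j'\rangle=-\frac{\gamma_i\gamma_j\sin d}2\Big\|\frac F{s_{t_i}s_{t_j}}\Big\|^2=-\frac{\rho\|u_j\|^2+\rho^{-1}\|u_i\|^2-2\cos d\,\langle u_i,u_j\rangle}{2\sin d}.$$
Every term of $S$ is therefore positive.

For sharpness put $k=\ell-2$, and take the nodes $0,\delta,\dots,k\delta,d$. If $k=0$, then $\lambda_2=1-|\Pi_0(d)|$ decreases just beyond $d=\eta_0$.

Let $k\ge1$. The inverse of $[K(t_i,t_j)]$ is the Gram matrix of the minimal norm Lagrange functions. As $\delta\to0$, the last of these stays bounded. The others, multiplied by $\delta^k$, converge to multiples of the minimal norm function in $\Pi_k+\operatorname{span}\{\Pi_j:j>k\}$ that vanishes at $d$. The multiples are nonzero and independent of $d$. Hence
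$$\lim_{\delta\to0}\frac{\delta^{2k}}{\lambda_\ell}=C\Big(1+\frac{(2k+1)\Pi_k(d)^2}{\sum_{j>k}(2j+1)\Pi_j(d)^2}\Big),$$
with $C>0$ independent of $d$. For fixed $d$ slightly beyond $\eta_k$ and small $\delta$, the eigenvalue $\lambda_\ell$ is thus smaller than at $d=\eta_k$. ∎

### 5.5 Proof of Theorem 2.3

Put $t_i=x_i/M$. Then $[K(t_i,t_j)]\to\mathbf G(\mathcal X)$ as $N\to\infty$, while $M\eta_0=\pi$ and $M\xi_n\to\chi_n$. For diameters strictly below the thresholds, the inequalities of Theorem 2.1 pass to the limit, with or without weights. The boundary case follows by continuity.

The sharpness arguments of Section 5.3 apply unchanged in the Paley–Wiener space with reproducing kernel $\sin(x-y)/(x-y)$. Its orthonormal basis $\sqrt{2n+1}\,j_n$ takes the place of $\sqrt{2n+1}\,\Pi_n$. ∎

A counterexample for $\mathbf G$ has a fixed number of nodes, and it persists for $\mathbf V_N$ once $N$ is large. So the limits $2\chi_{m-1}$ are optimal even if only tall matrices are allowed.

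## 6. General measures

Since the thresholds depend neither on the number of nodes nor on their weights, the result extends to continuous sources. For a finite positive measure $\mu$ with compact support in $\mathbb R$, let $\lambda_m(\mu)$ be the $m$-th eigenvalue of the operator with kernel $\sin(x-y)/(x-y)$ on $L^2(\mu)$. We set it to zero if the rank is less than $m$.

**Theorem 6.1.** *Let $m\ge2$, let $\mu$ be supported in an interval of length at most $\chi_{m-1}$, and let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Then $\lambda_m(\phi_*\mu)\le\lambda_m(\mu)$.*

*Proof.* For finitely supported $\mu$, the map $\phi$ widens no gap. The claim is then the weighted form of Theorem 2.3, together with continuity when nodes merge.

In general, $\lambda_m(\mu)$ is the $m$-th eigenvalue of $\int k_x\otimes k_x\,d\mu(x)$, where $k_x$ is the reproducing kernel of the Paley–Wiener space. On a compact interval, this operator depends continuously in norm on $\mu$ in the weak topology. We conclude by approximating $\mu$ with finitely supported measures on the same interval. ∎

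Take $\mu$ to be Lebesgue measure on a set $E$, and $\phi(x)=|E\cap(-\infty,x]|$. This gives a counterpart, in the opposite direction, to the inequality of [1, 10] for the first eigenvalue.

**Corollary 6.1.** *Let $m\ge2$, and let $E\subset\mathbb R$ be measurable with $\operatorname{diam}E\le\chi_{m-1}$. For functions bandlimited to $[-1,1]$, the $m$-th concentration eigenvalue of $E$ is at least that of an interval of length $|E|$.*
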